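# The exponent in the global Karush-John conditions for convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global Karush-John conditions of Schichl and Neumaier certify optimality in a polynomial program by an identity that contains a power of the objective gap. They conjectured that the exponent 1 suffices whenever the Kuhn-Tucker conditions hold. For convex programs of any fixed degree $d\ge4$ in $n$ variables, we show that the worst-case exponent at a Kuhn-Tucker point is of order exactly $n$.

The lower bound holds already for unconstrained convex quartics. It comes from sparse convex forms all of whose sum of squares multipliers have degree at least proportional to $n$. The upper bound does not depend on the coefficients or on the number of constraints. The proofs also show that, for convex forms of fixed even degree $d\geq4$, the worst-case multiplier degree in Hilbert's 17th problem is of order exactly $n$.

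**Keywords:** certificate of global optimality, convex form, Hilbert's 17th problem, Karush-John conditions, Kuhn-Tucker conditions, lower bound, Positivstellensatz

**MSC Classification:** 90C23, 90C25, 14P10

## 1 Introduction

Consider a feasible point $\hat x$ of the polynomial program

$$\min f(x)\quad\text{s.t.}\quad C(x)\ge0,\quad F(x)=0, \tag{1}$$

and put $G=f(\hat x)-f$. Schichl & Neumaier [14, Theorem 2.4] proved that $\hat x$ is a global minimizer if and only if

$$-G^\alpha\in C\langle C,G\rangle+I\langle F\rangle \tag{2}$$

for some integer $\alpha\ge1$. Here $C\langle C,G\rangle$ consists of the sums of products of squares, the $C_j$ and $G$, and $I\langle F\rangle$ is the ideal generated by $F$. We call the least such $\alpha$ the **exponent** of (1) at $\hat x$.

A certificate with $\alpha=1$ produces Kuhn-Tucker multipliers, and the converse is conjectured in [14, Section 5]. Under nondegeneracy conditions at all minimizers and an archimedean assumption, the exponent is indeed 1, by a theorem of Nie [10]. But the conjecture fails when one minimizes a nonnegative form that is not a sum of squares. This follows from a classical comparison of lowest order terms, whose history is given by Benoist [2]. The remaining question is how large the exponent can be.

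We answer it for **convex programs**, in which $f$ and all $-C_j$ are convex on $\mathbb R^n$ and $F$ is affine. This class is the most favourable one for the conjecture, since the Kuhn-Tucker conditions alone prove global optimality. Let $\alpha(n,d)$ be the supremum of the exponents at Kuhn-Tucker points of convex programs in $n$ variables with data of degree at most $d$. Our main result, Theorem 4.2, is

$$c\,n\le\alpha(n,d)\le A_d\,n\qquad(d\ge4),$$

where $c>0$ is an absolute constant and $A_d$ depends on $d$ only.

Both bounds are tied to Hilbert's 17th problem. A **multiplier** of $f$ is a nonzero sum of squares $\sigma$ such that $\sigma f$ is a sum of squares. Blekherman, Gouveia & Pfeiffer [4] found nonnegative quartics whose multipliers have degree at least linear in $n$. Their construction uses a nonconvex penalty for leaving the vertices of a cube. Convex forms that are not sums of squares were found by Blekherman [3] and Saunderson [13], who use the convexity of forms that are nearly constant on the sphere. This criterion can be combined with lower bounds for dense random tensors, such as those of Hopkins et al. [8], but these do not reach linear degree. To our knowledge, no linear lower bound for convex forms has been published.

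In the other direction, the estimates of Reznick [12] and Fang & Fawzi [5] depend on the ratio of the extreme values of a form on the sphere. For convex forms, John's theorem turns them into bounds by a power of $n$ that grows with $d$.

Section 2 constructs, for each even $d\ge4$, convex forms with $O(n)$ monomials that need multipliers of linear degree. We use the pseudo-expectation of Grigoriev [7], Schoenebeck [16] and Tulsiani [18] for a random linear system. The new step is to encode such a system by a convex form.

Section 3 proves the matching upper bound, for weighted homogeneous convex polynomials. It reweights a separating functional by extremal powers of linear forms. For the Euclidean sphere, related ideas appear in Barak, Kothari & Steurer [1] and Granha Jeronimo, Wu & Xu [6]. Here the norm is defined by the polynomial itself, and an integral formula from complex analysis removes the need to compare it with a Euclidean norm. Section 4 applies both results to (2).

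**Notation.** $SOS$ is the set of sums of squares of real polynomials, $|x|$ is the Euclidean norm, and $\|\cdot\|_*$ is the norm dual to $\|\cdot\|$. The second derivative of $f$ at $x$ in the direction $y$ is $f''(x;y)$. Unit vectors are written $e_b$, and a multiindex is **even** if all its entries are. A functional that is nonnegative on the squares from a linear space satisfies the Cauchy-Schwarz inequality on that space. The zero set of a nonnegative convex polynomial is convex and algebraic. If it is nonempty, it is therefore an affine subspace, and the polynomial is constant in the directions of this subspace.

## 2 Convex forms without multipliers of low degree

Fix an even $d\ge4$ and put $\varepsilon=1/(200d)$. Choose $\delta>0$ such that $1/\delta$ is an integer and

$$\zeta:=\delta\bigl(1+\sqrt{2+1/\varepsilon}\,\bigr)\le\varepsilon^2/d .$$

Put $B_0=d\delta^{-d-4}+1$ and $\Delta=40B_0$. Then choose a prime $p\ge(\varepsilon\delta)^{-2}$, large enough for two further estimates below. All these numbers depend on $d$ only.

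Let $\mathbb Z_p$ be the field with $p$ elements, and let $V$ be the space of real functions on $\mathbb Z_p$ with sum zero. A **line** is an affine map $\lambda:\mathbb Z_p\to\mathbb Z_p$. For $x=(x_i)_{i\in\mathbb Z_p}\in V^p$ define

$$s_\lambda(x)=p^{-1/2}\sum_i x_i(\lambda(i)),\qquad \varphi(x)=\tfrac9{10}|x|^d-\sum_\lambda s_\lambda(x)^d .$$

Exactly one line takes given values at two given points. Hence $\sum_\lambda s_\lambda(x)^2=|x|^2$, and

$$\varphi''(x;y)\ge d\Bigl(\tfrac9{10}|x|^{d-2}|y|^2-(d-1)\sum_\lambda s_\lambda(x)^{d-2}s_\lambda(y)^2\Bigr)\ge-d^2|x|^{d-2}|y|^2. \tag{3}$$

The form $\varphi$ is not convex. However, negative curvature requires $x$ and $y$ to overlap in many places, with $x$ following a line there.

**2.1 Lemma.** *If $\varphi''(x;y)<0$, then there is a line $\lambda$ for which at least $\delta^2p$ indices $i$ satisfy*

$$|x_i(\lambda(i))|\ge\frac{\delta|x|}{\sqrt p},\qquad |x_i|\le\frac{|x|}{\delta\sqrt p},\qquad |y_i|\ge\frac{\delta|y|}{\sqrt p}. \tag{4}$$

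*Proof.* Normalize $|x|=|y|=1$ and suppose that no such line exists. The set $\mathcal J$ of lines with $s_\lambda(x)^2\ge\varepsilon$ has at most $1/\varepsilon$ elements. The other lines contribute at most $\varepsilon$ to the sum in (3).

Let $Z$ consist of the indices at which two lines of $\mathcal J$ agree, those with $|x_i|>1/(\delta\sqrt p)$, and those satisfying (4) for some $\lambda\in\mathcal J$. Then

$$|Z|\le\varepsilon^{-2}+\delta^2p+\delta^2p/\varepsilon\le(2+1/\varepsilon)\delta^2p.$$

Divide the remaining indices into the set $X$ where $|y_i|<\delta/\sqrt p$ and the rest, $Y$. For $i\in Y$ and $\lambda\in\mathcal J$ we have $|x_i(\lambda(i))|<\delta/\sqrt p$. Put $\theta=|X|/p$ and $w_\lambda=(\sum_{i\in Y}y_i(\lambda(i))^2)^{1/2}$. Summing separately over $X$, $Y$ and $Z$ gives

$$|s_\lambda(x)|\le\sqrt\theta+\zeta,\qquad |s_\lambda(y)|\le\sqrt{1-\theta}\,w_\lambda+\zeta\qquad(\lambda\in\mathcal J).$$

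The lines of $\mathcal J$ do not meet over $Y$, so $\sum_{\mathcal J}w_\lambda^2\le1$. On $[0,1]^2$, the function $s^{d-2}t^2$ is monotone and $d$-Lipschitz in the maximum norm. Therefore

$$\sum_\lambda s_\lambda(x)^{d-2}s_\lambda(y)^2\le\theta^{d/2-1}(1-\theta)+d\zeta/\varepsilon+\varepsilon\le\theta^{d/2-1}(1-\theta)+2\varepsilon .$$

The maximum of $(d-1)\theta^{d/2-1}(1-\theta)$ on $[0,1]$ is $(2-2/d)(1-2/d)^{d/2-1}$. This equals $3/4$ for $d=4$ and is at most $8/9$ for $d\ge6$. Since $8/9+1/100<9/10$, (3) gives $\varphi''(x;y)>0$, a contradiction. □

We take $N$ **vertices** $v=1,\dots,N$ and $\Delta N$ **clauses**. A clause $c$ is a list of $p$ pairs $(v_{ci},b_{ci})$, $i\in\mathbb Z_p$, each consisting of a vertex and an element of $\mathbb Z_p$. A set $W$ of such pairs **captures** $c$ if there is a line $\lambda$ with $(v_{ci},\lambda(i)+b_{ci})\in W$ for at least $\delta^2p$ indices $i$.

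**2.2 Lemma.** *There is a $\gamma>0$, depending only on $d$, such that for every $N$ the clauses can be chosen with the following properties.*

*(i) Every $W$ with $|W|\le\delta^{-4}N$ captures at most $|W|$ clauses.*

*(ii) Any $t\le\gamma N$ clauses contain at least $pt-5t/4$ distinct vertices.*

*Proof.* Choose all pairs independently and uniformly, and put $q=\lceil\delta^2p\rceil$. A fixed $W$ of size $w\ge1$ captures a given clause with probability at most

$$p^2\binom pq\Bigl(\frac w{Np}\Bigr)^q\le p^2\Bigl(\frac{ew}{qN}\Bigr)^q=:\pi_w .$$

Thus (i) fails for a given size $w\le\delta^{-4}N$ with probability at most

$$\binom{Np}w\binom{\Delta N}w\pi_w^w\le\Bigl(e^4\Delta p^3\,(e\delta^{-4}/q)^{q-2}\Bigr)^w .$$

For large $p$ this is at most $4^{-w}$.

For (ii), reveal the $pt$ vertices of $t$ clauses one by one. Each repeats an earlier one with conditional probability at most $pt/N$. If $\gamma\le 1/p$, failure for a given $t$ therefore has probability at most

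$$\binom{\Delta N}t2^{pt}(pt/N)^{5t/4}\le\bigl(e\Delta2^pp^{5/4}\gamma^{1/4}\bigr)^t .$$

For small $\gamma$ this is at most $4^{-t}$. The total probability of failure is at most $2/3$. □

Fix such clauses. For $x\in V^N$ define $x^c\in V^p$ by $x^c_i(a)=x_{v_{ci}}(a+b_{ci})$, and put

$$f(x)=B\sum_{v=1}^N|x_v|^d+\sum_c\varphi(x^c),\qquad B=B_0p^{d/2}. \tag{5}$$

**2.3 Lemma.** *The form* (5) *is convex and positive definite.*

*Proof.* Fix $x$ and $y$, and call $c$ bad if $\varphi''(x^c;y^c)<0$. For each bad $c$, take a line $\lambda$ from Lemma 2.1. Let $W_c$ be the set of pairs $(v_{ci},\lambda(i)+b_{ci})$ for which $i$ satisfies (4).

Every $(v,a)\in W_c$ satisfies $x_v(a)^2\ge\delta^4|x_v|^2>0$. For each $v$, at most $\delta^{-4}$ values $a$ have this property. Hence any union of sets $W_c$ has at most $\delta^{-4}N$ elements, and it captures the corresponding clauses.

By Lemma 2.2(i) and Hall's marriage theorem, the sets $W_c$ have distinct representatives. This assigns a vertex $v$ to each bad clause and uses each vertex at most $\delta^{-4}$ times. For the assigned vertex, (3) and (4) give

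$$\varphi''(x^c;y^c)\ge-d^2\delta^{-d}p^{d/2}|x_v|^{d-2}|y_v|^2 .$$

Consequently

$$f''(x;y)\ge\bigl(dB-d^2\delta^{-d-4}p^{d/2}\bigr)\sum_v|x_v|^{d-2}|y_v|^2=dp^{d/2}\sum_v|x_v|^{d-2}|y_v|^2 .$$

This proves convexity, and the choice $y=x$ proves definiteness. □

A labeling $a\in\mathbb Z_p^N$ **satisfies** $c$ if $i\mapsto a_{v_{ci}}-b_{ci}$ is a line. Let $1_c$ be the indicator function of these labelings. Put $\chi_\xi(a)=\omega^{\xi^Ta}$, where $\omega$ is a primitive $p$th root of unity, and let $\#\xi$ count the nonzero entries of $\xi\in\mathbb Z_p^N$. A function on $\mathbb Z_p^N$ has **degree** at most $k$ if it is a linear combination of the $\chi_\xi$ with $\#\xi\le k$. The next lemma is the standard construction of [7, 16, 18], proved here in the form we need.

**2.4 Lemma.** *Let $D=\gamma N/8\ge1$. There is a linear functional $E$ on the complex functions on $\mathbb Z_p^N$, real on real functions, such that $E(1)=1$ and*

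$$E(|u|^2)\ge0\quad(\deg u\le D/2),\qquad E(1_cu)=E(u)\quad(\deg u\le D-p).$$

*Proof.* Let $\mathcal D\subset\mathbb Z_p^p$ be the orthogonal complement of the space of lines. Its nonzero vectors have at least three nonzero entries. For a family $\eta=(\eta_c)$ of vectors in $\mathcal D$, let $t(\eta)$ count its nonzero members, and put

$$\partial\eta=\sum_{c,i}\eta_{ci}e_{v_{ci}},\qquad b(\eta)=\sum_{c,i}\eta_{ci}b_{ci}.$$

Suppose that $t=t(\eta)\le\gamma N$. By Lemma 2.2(ii), at most $5t/2$ positions in the $t$ clauses concerned share their vertex with another of these positions. At least $3t$ positions carry nonzero entries. Hence $\#\partial\eta\ge t/2$.

Call $\eta$ short if $t(\eta)\le4D$. We have shown that $\partial$ is injective on short families, and that a short $\eta$ with $\#\partial\eta\le D$ has $t(\eta)\le2D$. Define $E(\chi_{\partial\eta})=\omega^{b(\eta)}$ for short $\eta$, and $E(\chi_\xi)=0$ for all other $\xi$.

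On the set $\{\#\xi\le D/2\}$, the relation "$\xi-\xi'=\partial\eta$ for a short $\eta$" is then an equivalence relation. Fix $\xi_0$ in each class and write $\xi-\xi_0=\partial\eta^\xi$ with $\eta^\xi$ short. For $u=\sum u_\xi\chi_\xi$ we obtain

$$E(|u|^2)=\sum_{\text{classes}}\Bigl|\sum_{\xi\text{ in the class}}u_\xi\,\omega^{b(\eta^\xi)}\Bigr|^2\ge0 .$$

Finally, $1_c$ is the average of $\omega^{-b(\eta)}\chi_{\partial\eta}$ over the families supported on $c$. Let $\eta$ be such a family and let $\#\xi\le D-p$. If one of $\xi$ and $\xi+\partial\eta$ is the image of a short family, so is the other, because $2D+1\le4D$. Thus $E(\omega^{-b(\eta)}\chi_{\partial\eta}\chi_\xi)=E(\chi_\xi)$. □

**2.5 Theorem. (Lower bound for multipliers)**

*For each even $d\ge4$ there is a $c_d>0$ with the following property. For all sufficiently large $n$, some convex positive definite form of degree $d$ in $n$ variables has no multiplier of degree at most $c_dn$. The form can be chosen with integer coefficients whose absolute values have sum $O_d(n)$.*

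*Proof.* Take (5) with $N=\lfloor n/(p-1)\rfloor$, and add the $d$th powers of the leftover variables. In the coordinates $x_v(1),\dots,x_v(p-1)$, the form $10p^{d/2}f$ has coefficients as stated.

For a labeling $a$, let $x(a)_v$ be the indicator function of $a_v$ minus the constant $1/p$, and set the leftover variables to zero. The coordinates of $x(a)$ have degree at most 1 in $a$.

If $a$ satisfies $c$ with the line $\lambda$, then $|x(a)^c|^2=p-1$ and $s_\lambda(x(a)^c)=(p-1)/\sqrt p$. Adding a fixed line permutes the lines, so the value $\varphi_0=\varphi(x(a)^c)$ does not depend on $\lambda$. For large $p$,

$$\varphi_0\le(p-1)^{d/2}\bigl(\tfrac9{10}-(1-1/p)^{d/2}\bigr)\le-p^{d/2}/20 .$$

Hence

$$f(x(a))=-\kappa+\sum_c(1-1_c(a))\bigl(\varphi(x(a)^c)-\varphi_0\bigr),$$

where $\kappa=-\Delta N\varphi_0-BN(1-1/p)^{d/2}\ge BN$. By Lemma 2.4,

$$E\bigl(f(x(a))\,u\bigr)=-\kappa E(u)\qquad(\deg u\le D-p-d).$$

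A multiplier might vanish at all the points $x(a)$. As in [4], we deal with this by translating them. For $z\in\mathbb R^n$ near zero,

$$f(x(a)+z)-f(x(a))=\sum_{\#\xi\le d}\beta_\xi(z)\chi_\xi(a),\qquad\sum_\xi|\beta_\xi(z)|\le\kappa/2 .$$

For $\#\xi\le d$ and real $u$ of degree at most $D/2-d$, Cauchy-Schwarz gives $|E(\chi_\xi u^2)|\le E(u^2)$. Now let $\sigma$ and $\sigma f$ be in $SOS$, with $\deg\sigma\le D-p-2d$. Then

$$0\le E\bigl((\sigma f)(x(a)+z)\bigr)\le-\tfrac\kappa2E\bigl(\sigma(x(a)+z)\bigr)\le0 .$$

So the polynomial $z\mapsto E(\sigma(x(a)+z))$ vanishes near zero, and hence identically. Since $E(1)=1$, its part of highest degree is that of $\sigma$. Thus $\sigma=0$. For large $n$ we have $D-p-2d\ge\gamma n/(16p)$, which completes the proof. □

## 3 Multipliers of linear degree

A convex polynomial may vanish to different orders in different directions. We therefore prove the upper bound for weighted forms.

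Let $\mathbb R^n=E_1\oplus\dots\oplus E_r$, with components $x_b\in E_b$, and let $m_1<\dots<m_r\le d$ be positive even integers. A monomial of degree $j_b$ in $x_b$ has **multidegree** $j$ and **weight** $\sum j_b/m_b$. Let $H_K$ be the span of the monomials of weight $K$. A monomial of weight $w\ge d$ contains $\sum_b\lfloor2j_b/m_b\rfloor>2w-r\ge w$ disjoint factors of weight $1/2$. This gives the **splitting property**:

*A monomial of weight $w\ge d$ has a factor of weight $k/2$ for every integer $0\le k\le w$.*

We call $Q\in H_1$ **admissible** if it is convex, nonnegative, and positive on each $E_b\setminus\{0\}$. Its zero set is a subspace invariant under the dilations $x\mapsto\sum t^{1/m_b}x_b$. This subspace is the sum of its intersections with the $E_b$, so $Q(x)>0$ for all $x\ne0$. Moreover, $\|x_b\|=Q(x_b)^{1/m_b}$ is a norm on $E_b$, and convexity gives

$$0\le Q(x)\le(rR)^d\quad\text{if } R\ge1 \text{ and all }\|x_b\|\le R. \tag{6}$$

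The first lemma passes from powers of linear forms to arbitrary polynomials. Its constant is the same for all norms.

**3.1 Lemma.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ and let $J\ge n$. Let $\Lambda$ be a linear functional on the polynomials of degree at most $2J$ that is nonnegative on squares. Suppose that $\Lambda(\xi^i)\le R$ for all even $i\le2J$ and all linear forms with $\|\xi\|_*\le1$. Then every $g$ of degree at most $J$ satisfies*

$$|\Lambda(g)|\le8^JR\,\max\{|g(w)|:\ w\in\mathbb C^n,\ \|\mathrm{Re}\,w\|\le2,\ \|\mathrm{Im}\,w\|\le2\}.$$

*Proof.* Extend the norm to $\mathbb C^n$ by $\|w\|=\max_{\|\xi\|_*\le1}|\xi(w)|$. Choose a complex norm $\rho$, smooth away from zero, with $\|w\|/2\le\rho(w)\le\|w\|$. For $\rho(w)=1$, the complex linear form $\xi_w=2\partial\rho(w)$ satisfies $\xi_w(w)=1$ and $|\xi_w|\le\rho$.

The Cauchy-Leray formula for smooth convex domains (Range [11, Chapter IV], Lanzani & Stein [9]) reads

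$$g(z)=\int_{\rho(w)=1}\frac{g(w)\,d\mu(w)}{(1-\xi_w(z))^n}\quad(\rho(z)<1),\qquad d\mu=(\pi \mathrm i)^{-n}\,\partial\rho\wedge(\bar\partial\partial\rho)^{n-1}.$$

The density of $\mu$ is a positive multiple of the Levi determinant, which is nonnegative by convexity. Taking $g=1$ and $z=0$ shows that $\mu$ has mass 1. Comparing the terms of degree at most $J$ in $z$, we find

$$g=\sum_{j\le J}\binom{n+j-1}j\int g(w)\,\xi_w^j\,d\mu(w).$$

On $\mathbb R^n$, the real and imaginary parts of $\xi_w$ have dual norm at most 1. Binomial expansion and Cauchy-Schwarz therefore give $|\Lambda(\xi_w^j)|\le2^jR$. The coefficients in the last display have sum $\binom{n+J}J\le4^J$. □

The second lemma treats blocks of dimension one, where the number of variables is bounded in terms of $d$.

**3.2 Lemma.** *Let all $E_b=\mathbb R$, with coordinates $t_b$. There are an integer $s\ge d$, a number $\theta>0$ and a polynomial $\sigma\in H_{s-1}\cap SOS$, depending only on $m_1,\dots,m_r$ and $d$, such that*

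$$\sigma q-\theta\sum_{\beta\in\mathcal B}t^\beta\in SOS$$

*for every admissible $q$ with all $q(e_b)=1$. Here $\mathcal B$ is the set of even multidegrees of weight $s$.*

*Proof.* By (6), these $q$ form a compact set. Let $z(t)$ be the vector of all monomials of weight $d/2$, and put $\Theta=|z(t)|^2$ and $S=\sum t_b^{m_b}$. By splitting, each monomial of weight $kd/2$ is a product of $k$ entries of $z(t)$. In particular, $S^{d-1}q=\Phi(z(t))$ for a quadratic form $\Phi$ that depends linearly on $q$.

Let $X$ be the real zero set of the homogeneous ideal of relations among the entries of $z(t)$. We claim that $\Phi>0$ on $X\setminus\{0\}$. Since $\mathbb R[t]$ is integral over $\mathbb R[z(t)]$, each point of $X$ equals $z(t)$ for some complex $t$. At this $t$, a monomial whose weight is divisible by $d$ is real. It is nonnegative if its multidegree is even.

Discard the indices with $t_b=0$, and consider the lattice of integer vectors $\beta$ with weight in $d\mathbb Z$. Each such vector becomes nonnegative after adding a multiple of $(dm_b)_b$. Hence $\beta\mapsto t^\beta/|t^\beta|$ is a homomorphism from this lattice to $\{\pm1\}$, trivial on even vectors. By linear algebra modulo 2, it is induced by a choice of signs for the coordinates. So some real $t'$ with $|t'_b|=|t_b|$ gives the same values as $t$ to all monomials of weight $d$. Since $S^{d-1}q$ is positive at nonzero real points, the claim follows.

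Choose $\theta>0$ with $\Phi>2\theta|z|^2$ on $X\setminus\{0\}$. Choose a nonnegative form $h$ in the ideal, of some degree $2k$, with zero set $X$; if there are no relations, take $h=0$. For large $R$, the form $(\Phi-2\theta|z|^2)|z|^{2k-2}+Rh$ is positive definite.

By Reznick [12], a positive definite form times any sufficiently high power of $|z|^2$ is a sum of squares. Substituting $z(t)$, we get

$$\Theta^N(S^{d-1}q-2\theta\Theta)\in SOS\quad\text{for all large }N.$$

With $\theta$ in place of $2\theta$, this persists in a neighborhood of $q$. By compactness, one pair $N,\theta$ serves for all $q$. Take $\sigma=\Theta^NS^{d-1}$ and $s=(N+1)d$. The polynomial $\Theta^{N+1}$ is a combination of all $t^\beta$, $\beta\in\mathcal B$, with coefficients at least 1, and the assertion follows. □

**3.3 Theorem. (Upper bound for weighted forms)**

*There is an $A_d$, depending only on $d$, such that for every admissible $Q$ on $\mathbb R^n$ and every integer $K\ge A_dn$,*

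$$H_K=(H_K\cap SOS)-Q\cdot(H_{K-1}\cap SOS).$$

*Proof.* Let $K\geq d$ and suppose that the cone on the right is not all of $H_K$. Then some linear functional $L\ne0$ on $H_K$ is nonnegative on it. For an even multidegree $j$ of weight $K$, put

$$M(j)=\max\{L(\ell^j):\ \ell_b\in E_b^*,\ \|\ell_b\|_*\le1\},\qquad \ell^j=\prod_b\ell_b(x_b)^{j_b}.$$

The products $\ell^j$ are squares, and they span the polynomials of multidegree $j$. So if $M(j)=0$, then $L$ vanishes on this multidegree. By splitting and Cauchy-Schwarz, some $M(j)$ is positive. Among these $j$, choose one whose support $I$ is maximal.

*Step 1: making all degrees in $I$ large.* For $b\in I$ write $j_b=m_bk_b+\rho_b$ with $0<\rho_b\le m_b$. The weight $w$ of $\rho$ is an integer in $[1,r]$, and some $b_0\in I$ has $k_{b_0}\ge(K-r)/r$. Put

$$v=\rho-wm_{b_0}e_{b_0},\qquad i_0=\lfloor k_{b_0}/w\rfloor .$$

For $-1\le i\le i_0$, the vector $j+iv$ is even, has weight $K$, and is at least $(i+1)\rho$. Cauchy-Schwarz gives

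$$M(j+iv)^2\le M(j+(i-1)v)\,M(j+(i+1)v)\qquad(0\le i<i_0).$$

By induction, $M(j+i_0v)>0$.

Take $s,\theta,\sigma,\mathcal B$ from Lemma 3.2 for the blocks in $I$. For given $d$, these data range over a finite set. Put $k=j+i_0v-sm_{b_0}e_{b_0}$. This vector is even, and each of its entries in $I$ is at least

$$2(K-r)/r^2-sd. \tag{7}$$

Let $m\ge2$ be a power of two with $n\le m\le2n$, and put $J=dm$. Below we choose $\varepsilon,\eta_0\in(0,1]$ depending only on $d$. We take $A_d$ so large that (7) is at least $2J/\eta_0$.

Scale $L$ so that $\max_{\beta\in\mathcal B}M(k+\beta)=1$, and fix linear forms $\ell_b$, $b\in I$, at which this maximum is attained. They have dual norm 1. Choose $a_b\in E_b$ with $\|a_b\|=\ell_b(a_b)=1$. For $\beta\in\mathcal B$, define

$$h_b=\frac{x_b}{\ell_b(x_b)}-a_b,\qquad\Lambda_\beta(g)=L\bigl(\ell^{k+\beta}g(h)\bigr).$$

This makes sense for polynomials $g$ whose degree in each block $b\in I$ is at most $(k+\beta)_b$. The functional $\Lambda_\beta$ is nonnegative on squares, and $\Lambda_\beta(1)\le1$.

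*Step 2: the moments of $h$ are small.* Let $u\in E_b$ with $\ell_b(u)=0$ and $\|u\|=\varepsilon$. The polynomial $t\mapsto\|a_b+tu\|^{m_b}-1$ is nonnegative and convex, vanishes at zero, and has leading coefficient $\varepsilon^{m_b}$. Its maximum on $[0,1]$ is attained at $t=1$. By equivalence of norms on univariate polynomials of degree at most $d$, it follows that $\|a_b+u\|\ge1+\eta_0$ for some $\eta_0=\eta_0(d,\varepsilon)\in(0,1]$.

For every $u\in\ker\ell_b$ we have $\|a_b+u\|\ge1$. If $\|u\|\ge\varepsilon$, convexity improves this to $\|a_b+u\|\ge1+\eta_0\|u\|/\varepsilon$. Hence, for $0<\eta\le\eta_0$ and $\xi\in E_b^*$ with $\|\xi\|_*\le1/\varepsilon$,

$$|1\pm\eta\xi(u)|\le(1+\eta)\|a_b+u\|\qquad(u\in\ker\ell_b).$$

In other words, the forms $\ell_b\pm\eta(\xi-\xi(a_b)\ell_b)$ have dual norm at most $1+\eta$. Put $N=(k+\beta)_b$ and $\eta=2J/N\le\eta_0$. Since $M(k+\beta)\le1$,

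$$\Lambda_\beta\bigl((1\pm\eta\xi)^N\bigr)\le(1+\eta)^N\le e^{2J}.$$

Averaging over the two signs leaves only even powers of $\xi$, and their contributions are nonnegative. For $i\le2J$ we have $\binom Ni\eta^i\ge1$. Therefore

$$\Lambda_\beta(\xi^i)\le e^{2J}\qquad(i\le2J\text{ even}). \tag{8}$$

The left side of (8) is a convex function of $\xi$, because its second derivatives are values of $\Lambda_\beta$ on squares. So (8) extends to convex combinations of such forms from different blocks. These fill the dual unit ball of the norm $\max_{b\in I}\|x_b\|/\varepsilon$.

*Step 3: $Q$ is nearly a polynomial in the $\ell_b$.* Let $Q_\gamma$ be the part of $Q$ of multidegree $\gamma$. If $\gamma$ is supported in $I$, then

$$Q_\gamma(x)=\ell^\gamma\bigl(Q_\gamma(a)+g_\gamma(h)\bigr),\qquad g_\gamma(h)=Q_\gamma(a+h)-Q_\gamma(a).$$

For $u_b,u'_b$ in the unit balls, (6) bounds all coefficients of the polynomial $Q(\sum_b(t_ba_b+t'_bu_b+t''_bu'_b))$ in terms of $d$. Hence $|g_\gamma(w)|\le A\varepsilon$ whenever all $\|\mathrm{Re}\,w_b\|$ and $\|\mathrm{Im}\,w_b\|$ are at most $2\varepsilon$. Here $A$ depends only on $d$.

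Apply Lemma 3.1 to $g_\gamma^m$, using (8). Together with repeated Cauchy-Schwarz, this gives

$$\Lambda_\beta(g_\gamma^2)^{m/2}\le\Lambda_\beta(g_\gamma^m)\le(8e^2)^{dm}(A\varepsilon)^m .$$

After taking $m$th roots, the dimension no longer appears:

$$\Lambda_\beta(g_\gamma^2)^{1/2}\le(8e^2)^dA\varepsilon. \tag{9}$$

*Step 4: the contradiction.* Suppose that $\gamma$ is not supported in $I$. By splitting, each monomial of $\ell^k\sigma(\ell)Q_\gamma$ is a product of two monomials of weight $K/2$ whose multidegrees are at least $k/2$. One of them involves a block outside $I$. By the maximality of $I$, the functional $L$ vanishes on its square, and hence on the product.

With $q(t)=Q(\sum_{b\in I}t_ba_b)$ we therefore have

$$0\ge L\bigl(\ell^k\sigma(\ell)Q\bigr)=L\bigl(\ell^k(\sigma q)(\ell)\bigr)+\sum_{\operatorname{supp}\gamma\subseteq I}L\bigl(\ell^{k+\gamma}\sigma(\ell)g_\gamma(h)\bigr).$$

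By Lemma 3.2, the first term is at least $\theta\sum_{\beta\in\mathcal B}\Lambda_\beta(1)\ge\theta$.

By splitting, each monomial of $t^\gamma\sigma(t)$ has the form $t^{(\beta+\beta')/2}$ with $\beta,\beta'\in\mathcal B$. Cauchy-Schwarz gives

$$\bigl|L\bigl(\ell^{k+(\beta+\beta')/2}g_\gamma(h)\bigr)\bigr|\le\Lambda_\beta(g_\gamma^2)^{1/2}\Lambda_{\beta'}(1)^{1/2}.$$

By (9), the sum over $\gamma$ is bounded in absolute value by $\varepsilon$ times a constant depending only on $d$. For sufficiently small $\varepsilon=\varepsilon(d)$ this is less than $\theta$, a contradiction. □

**3.4 Corollary. (Hilbert's 17th problem for convex forms)**

*Fix an even $d\ge4$. The least $D$ such that every convex form of degree $d$ in $n$ variables has a multiplier of degree at most $D$ is of order exactly $n$ as $n\to\infty$.*

*Proof.* The lower bound is Theorem 2.5. For the upper bound, factor out the zero space of a convex form $f\ne0$. Then $f$ is admissible with $r=1$ and $m_1=d$. Apply Theorem 3.3 to $-f^K$, with the least even $K\ge A_dn$. This gives $\sigma f=f^K+\tau$ with $\sigma,\tau\in SOS$ and $\deg\sigma=d(K-1)$. □

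## 4 The exponent at a Kuhn-Tucker point

For a set $T$ of polynomials that contains all squares and is closed under sums and products, write $g\preceq h$ if $h-g\in T$. We first remove the homogeneity assumption from Theorem 3.3.

**4.1 Lemma.** *Let $P\ge0$ be a convex polynomial of degree at most $d$ on $\mathbb R^n$ that has a zero. Then $\pm P^K\in SOS-P\cdot SOS$ for every integer $K\ge\max(d,A_dn)$.*

*Proof.* The case $P=0$ is trivial. After a translation and a linear projection, we may assume that the origin is the only zero.

We use the normal form of Schulz [17], which for polynomials is obtained as follows. By convexity, the sets

$$V_m=\{x:\ P(tx)=O(t^m)\text{ as }t\to0\}$$

are subspaces. They decrease from $V_1=\mathbb R^n$ to $V_{d+1}=0$. Since $P\ge0$, the inequality $V_m\ne V_{m+1}$ holds only for certain even values $m=m_1,\dots,m_r$. Let $E_b$ be a complement of $V_{m_b+1}$ in $V_{m_b}$. Then

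$$0\le P\Bigl(\sum_bt^{1/m_b}x_b\Bigr)\le\frac1r\sum_bP(rt^{1/m_b}x_b)=O(t)\qquad(t\downarrow0).$$

So all monomials of $P$ have weight at least 1. The part $Q$ of weight 1 is the limit of $t^{-1}P(\sum t^{1/m_b}x_b)$, and it is admissible.

Put $T=SOS-P\cdot SOS$, and let $\Theta$ be the sum of the squares of all monomials of weight $K/2$. We claim that

$$\pm\nu\preceq\varepsilon\Theta\quad\text{for every monomial }\nu\text{ of weight }>K\text{ and every }\varepsilon>0. \tag{10}$$

Suppose first that $\nu$ has weight at least $2K$. Then $\nu=\mu\mu'\kappa$, where $\mu$ and $\mu'$ have weight $K/2$ and $\kappa(0)=0$. The set $\{-P\ge0\}=\{0\}$ is compact. By Schmüdgen's theorem [15], $T$ contains every polynomial positive on this set, in particular $\varepsilon\pm\kappa$. Now (10) follows from

$$(\varepsilon\pm\kappa)(\mu+\mu')^2+(\varepsilon\mp\kappa)(\mu-\mu')^2=2\varepsilon(\mu^2+\mu'^2)\pm4\nu .$$

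In general, write $\nu=\mu\nu'$ with $\mu$ of weight $K/2$. Since $\pm2\nu\preceq\varepsilon\mu^2+\nu'^2/\varepsilon$, it suffices to prove (10) for $\nu'^2$. This replacement doubles the excess of the weight over $K$, so finitely many repetitions lead to the first case.

By Theorem 3.3, $\sigma Q=\tau+\Theta$ with $\sigma\in H_{K-1}\cap SOS$ and $\tau\in SOS$. Hence $\Theta\preceq-\sigma(P-Q)$. All monomials on the right have weight greater than $K$, so (10) gives $\Theta\preceq\Theta/2$, that is, $\Theta\preceq0$.

It follows from (10) that $\pm\nu\in T$ for every monomial of weight greater than $K$. The same holds in weight $K$, because $\pm2\mu\mu'\preceq\mu^2+\mu'^2\preceq2\Theta$. All monomials of $P^K$ have weight at least $K$, which proves the lemma. □

**4.2 Theorem. (Worst-case exponent of convex programs)**

*There are an absolute constant $c>0$ and constants $A_d$ such that the following hold.*

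*(i) Let* (1) *be a convex program in $n$ variables with data of degree at most $d$. At every Kuhn-Tucker point, its exponent is at most $A_dn$.*

*(ii) For every $n$ there is a convex positive definite quartic form $f$ in $n$ variables such that the unconstrained problem $\min f(x)$ has exponent at least $cn$ at $\hat x=0$. The bound persists after adding any polynomial inequality constraints with $C_j(0)>0$.*

*In particular, $cn\le\alpha(n,d)\le A_dn$ for all $d\ge4$.*

*Proof.* (i) Let $y\ge0$ and $z$ be Kuhn-Tucker multipliers at $\hat x$. The polynomial

$$P=f-f(\hat x)-y^TC-z^TF$$

is convex and vanishes at $\hat x$ together with its gradient. Hence $P\ge0$.

Take $T=C\langle C,G\rangle+I\langle F\rangle$. From $-P=G+y^TC+z^TF$ we get $0\preceq G\preceq-P$. In particular, $T$ contains $SOS-P\cdot SOS$. With $K$ as in Lemma 4.1, we conclude that $G^K\preceq(-P)^K\preceq0$. This is (2), and (i) follows after enlarging $A_d$.

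(ii) Since every exponent is at least 1, we may assume that $n$ is large. Take $f$ from Theorem 2.5 with $d=4$, so that $G=-f$.

Let $U$ consist of zero and of all polynomials whose lowest nonzero homogeneous part is in $SOS$. This set is closed under sums and products, and lowest parts do not cancel in a sum of its elements. It contains the squares and the $C_j$. A certificate (2) thus gives

$$(-f)^\alpha+\tau=\sigma f\qquad\text{with }\sigma,\tau\in U.$$

For even $\alpha$ this reads $\sigma f=\tau+f^\alpha$, and for odd $\alpha$ it reads $(\sigma+f^{\alpha-1})f=\tau$. Even powers of $f$ lie in $U$. In both cases, comparing lowest homogeneous parts yields a multiplier of $f$ of degree at most $4(\alpha-1)$. Theorem 2.5 now gives $\alpha>c_4n/4$. □

No constraint is active in (ii), so the linear independence and Mangasarian-Fromovitz constraint qualifications hold there. Part (i) applies in particular under Slater's condition. The familiar device of repeated squaring shows that its hypothesis on the multipliers cannot be dropped.

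**4.3 Example.** For $n\ge2$, the convex program

$$\min\,-x_1\quad\text{s.t.}\quad x_{i+1}-x_i^2\ge0\ \ (i<n),\quad-x_n\ge0$$

has the origin as its only feasible point. Evaluate a certificate (2) along the curve $x_i=t^{2^{i-1}}$, as $t\downarrow0$. Then $G^\alpha=t^\alpha$. The terms that contain the factor $-x_n$ are $O(t^{2^{n-1}})$, and all other terms are nonnegative. Hence $\alpha\ge2^{n-1}$.

## 5 Conclusions

For convex programs of fixed degree, the exponent in the global Karush-John conditions can be exponential in the dimension. The existence of Kuhn-Tucker multipliers reduces it to linear size. From degree four on, no constraint qualification can improve this order, since it is attained without any constraints. Degree four is the threshold: a convex polynomial of degree at most three is quadratic, so the polynomial $P$ in Theorem 4.2 is then a sum of squares and the exponent is 1.

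Our results determine orders of growth only. The forms of Section 2 come from a probabilistic argument, their constant $c_d$ is very small, and we have not estimated $A_d$. It remains open whether $A_d$ can be chosen independently of $d$. For unconstrained convex forms, Corollary 3.4 bounds the degree of the whole certificate. For general convex programs, Theorem 4.2(i) bounds only the exponent, because our use of Schmüdgen's theorem gives no control over the degrees of the other terms.
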